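\documentclass[11pt]{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\spro}[1]{\langle #1\rangle}

\begin{document}

\title{Exact stability thresholds for\\ gradient descent optimization methods\\ with momentum and varying preconditioners}
\author{Claude}
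\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The unified gradient descent (UGD) method of Ibragimov \& Jentzen, which contains Adam and many related optimizers, multiplies a momentum vector by matrices that may change arbitrarily from step to step. Its bounded trajectories are known to converge in a regime where the ratio $\gamma_n/(1-\alpha_n)$, formed from the learning rate $\gamma_n$ and the momentum factor $\alpha_n$, tends to zero. We ask how large this ratio may be. For Kurdyka-{\L}ojasiewicz objective functions with $L$-Lipschitz gradients, matrices with spectrum in $[1,\kappa]$, and $\alpha_n\to\alpha$, we prove that the exact threshold is
\[
\frac{2}{L\,[(1+\alpha)(1+\kappa)-4\sqrt{\alpha\kappa}\,]}
\]
whenever $4\kappa\le\alpha(1+\kappa)^2$. This covers every $\kappa>1$ if $\alpha=1$ and every $\kappa\ge2$ if $\alpha=0.9$. Non-convexity does not lower the threshold: the worst objective function is an isotropic quadratic in the plane. For $\alpha=1$ we also find the threshold when the momentum vector is mixed with the current gradient. It jumps from a finite value to infinity at an explicit mixing weight. Finally, we obtain a condition for the convergence of Adam with a constant learning rate that is valid for every second moment decay factor, and we construct periodic trajectories which show that its order is optimal.
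\end{abstract}

\tableofcontents

\section{Introduction}

Most gradient descent (GD) optimization methods for deep neural networks (DNNs) combine two devices. They average past gradients, and they multiply the average by a matrix, the preconditioner, which is updated in every step. Ibragimov \& Jentzen \cite{IJ} treat eleven optimizers, among them Adam, Nadam, AMSGrad, and Yogi, as instances of one recursion, which they call the \emph{unified gradient descent} (UGD) method. Without its additive perturbation term, this recursion for an objective function $\cL\in C^1(\R^\fd,\R)$ reads
\begin{equation}\label{eq:UGD}
\begin{gathered}
\m_n=\alpha_n\m_{n-1}+(1-\alpha_n)\nabla\cL(\Theta_{n-1}),\\
\Theta_n=\Theta_{n-1}-\gamma_n\A_n\bigl[p_n\m_n+(1-p_n)\nabla\cL(\Theta_{n-1})\bigr],\\
\A_n\in\R^{\fd\times\fd}\text{ symmetric with spectrum in }[1,\kappa],
\end{gathered}
\end{equation}
for $n\in\N=\{1,2,\dots\}$, with arbitrary $\Theta_0,\m_0\in\R^\fd$. They prove that every bounded trajectory converges to a critical point if $\cL$ is a Kurdyka-{\L}ojasiewicz (KL) function with a locally Lipschitz continuous gradient, $(p_n)$ is bounded, $\limsup_n\alpha_n<1$, and $\gamma_n=n^{-\nu}$ with $\nu\in(3/4,1]$.

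This theorem assumes no relation between $\A_n$ and $\A_{n-1}$, and none between $\kappa$, the momentum factors, and the curvature of $\cL$. That is possible because $\gamma_n/(1-\alpha_n)$, the learning rate times the number of steps that the momentum remembers, tends to zero, so that the momentum is asymptotically up to date. The ratio does not tend to zero if the learning rate is constant, or if $\alpha_n=1-c\gamma_n$. The momentum then lags behind the gradient, and a varying preconditioner can turn the lag into ascent. We therefore ask:
\begin{quote}
\emph{How large may $\gamma_n/(1-\alpha_n)$ be if the UGD method is to converge for every admissible sequence of preconditioners?}
\end{quote}

\subsection{Main result: Exact stability threshold for the UGD method}

In Theorem~\ref{thm:main} the number $L$ bounds the curvature of the objective function, and $h$ is the limit of the ratio in question. KL functions, which include all analytic functions, are recalled in Definition~\ref{def:KL}.

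\begin{theorem}\label{thm:main}
Let $L\in(0,\infty)$, $\kappa\in(1,\infty)$, $\alpha\in(0,1]$, $h\in[0,\infty)$ satisfy $4\kappa\le\alpha(1+\kappa)^2$, let $p=1$, let $(\alpha_n)_{n\in\N}\subseteq(0,1)$, $(p_n)_{n\in\N}\subseteq\R$, $(\gamma_n)_{n\in\N}\subseteq(0,\infty)$ satisfy
\begin{equation}\label{eq:schedule}
\alpha_n\to\alpha,\qquad p_n\to p,\qquad \frac{\gamma_n}{1-\alpha_n}\to h,\qquad\sum_{n=1}^\infty\gamma_n=\infty,
\end{equation}
and let
\begin{equation}\label{eq:hstar}
h_*=\frac{2}{L\,[(1+\alpha)(1+\kappa)-4\sqrt{\alpha\kappa}\,]}.
\end{equation}
Then the following hold.
\begin{enumerate}[label=(\roman*)]
\item\label{it:conv} If $h<h_*$, then for every $\fd\in\N$, every KL function $\cL\colon\R^\fd\to\R$ with $L$-Lipschitz gradient, and every solution of \eqref{eq:UGD} with bounded $\Theta$ there exist $\vartheta\in\R^\fd$ and $C,\rho\in(0,\infty)$ such that for all $n\in\N$
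\begin{equation}\label{eq:conclusion}
\nabla\cL(\vartheta)=0\qquad\text{and}\qquad
|\cL(\Theta_n)-\cL(\vartheta)|+\norm{\Theta_n-\vartheta}^\rho\le C\Bigl[\sum_{j=1}^n\gamma_j\Bigr]^{-1}.
\end{equation}
\item\label{it:div} If $h>h_*$, or if $h=h_*$ and the three sequences are constant, then there exist $\lambda\in(0,L]$ and a solution of \eqref{eq:UGD} for $\cL(\theta)=\frac\lambda2\norm\theta^2$ on $\R^2$ such that $\Theta$ eventually stays on the unit circle and winds around it infinitely often.
\end{enumerate}
\end{theorem}

Thus the threshold for all smooth non-convex KL functions in all dimensions equals the threshold for perfectly conditioned quadratics in the plane. Such a quadratic is itself a multiple of an empirical risk, namely that of one affine neuron with the data $(1,0)$ and $(-1,0)$. We spell out two cases.
\begin{itemize}
\item \emph{Vanishing learning rates.} Let $\gamma_n=n^{-\nu}$ and $1-\alpha_n\sim c\,n^{-\nu}$ with $\nu\in(0,1]$ and $c>0$. Then $\alpha=1$, and every $\kappa>1$ is allowed. Convergence holds if $c>L(\sqrt\kappa-1)^2$ and can fail if $c<L(\sqrt\kappa-1)^2$.
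\item \emph{Constant learning rates.} Let $\gamma_n=\gamma$ and $\alpha_n=0.9$. With a fixed preconditioner, convex quadratics are stable for $\gamma\kappa L<38$. With a varying one, the critical value of $\gamma\kappa L$ is about $1.20$ for $\kappa=2$, about $0.419$ for $\kappa=4$, and about $0.225$ for $\kappa=10$. It tends to $2/19$ as $\kappa\to\infty$.
\end{itemize}

The UGD method also allows the current gradient to enter with a weight $1-p$. For $\alpha=1$ the next result determines the effect of this weight.

\begin{theorem}\label{thm:weight}
Let $L\in(0,\infty)$, $\kappa\in(1,\infty)$, $p\in(0,1]$, $h\in[0,\infty)$, let $\alpha=1$, let $(\alpha_n)_{n\in\N}\subseteq(0,1)$, $(p_n)_{n\in\N}\subseteq\R$, $(\gamma_n)_{n\in\N}\subseteq(0,\infty)$ satisfy \eqref{eq:schedule}, and let $p_*=4\sqrt\kappa/(1+\sqrt\kappa)^2$. Then the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $p<p_*$, then the conclusion of Theorem~\ref{thm:main}\ref{it:conv} holds whatever the values of $h$ and $L$.
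\item If $p>p_*$, then items \ref{it:conv} and \ref{it:div} of Theorem~\ref{thm:main} hold with
\[
h_*=\frac{2}{L\bigl[H+\sqrt{H^2-4(1-p)^2\kappa}\,\bigr]},\qquad\text{where } H=p(1+\kappa)-2\sqrt\kappa .
\]
\end{enumerate}
\end{theorem}

The threshold stays bounded as $p\downarrow p_*$, so it jumps to infinity at $p_*$. Both theorems are deduced from Theorem~\ref{thm:general}, which also treats $\alpha<1$ together with $p<1$.

We do not determine the threshold when $4\kappa>\alpha(1+\kappa)^2$. This range, which for $\alpha=0.9$ lies within $\kappa<2$, borders on the heavy-ball method without preconditioning. We also leave aside the borderline cases $p=p_*$ and, for non-constant sequences, $h=h_*$.

\subsection{Application of the main result: Adam with a constant learning rate}

The preconditioners of Adam have a known upper bound, while their lower bound depends on the trajectory. This corresponds to $\kappa\to\infty$. The following corollary applies, for instance, to the mean squared error of a DNN with an analytic activation function. The parameter $\iota$ switches the bias correction on or off.

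\begin{cor}[Adam]\label{cor:Adam}
Let $\fd\in\N$, $r,L,\gamma,\eps\in(0,\infty)$, $\beta_1\in(0,1)$, $\beta_2\in[0,1)$, $\iota\in\{0,1\}$, let $\cL\colon\R^\fd\to\R$ be a KL function whose gradient is $L$-Lipschitz on $\{\norm\theta\le2r\}$, let $\Theta,\m\colon\N_0\to\R^\fd$ and $M\colon\N_0\to[0,\infty)^\fd$ satisfy for all $n\in\N$, $i\in\{1,\dots,\fd\}$ that
\begin{equation}\label{eq:Adam}
\begin{gathered}
\m_n=\beta_1\m_{n-1}+(1-\beta_1)\nabla\cL(\Theta_{n-1}),\qquad
M^i_n=\beta_2M^i_{n-1}+(1-\beta_2)|\partial_i\cL(\Theta_{n-1})|^2,\\
\Theta^i_n=\Theta^i_{n-1}-\gamma\,\frac{\m^i_n}{1-\iota\beta_1^n}\Bigl[\eps+\Bigl(\frac{M_n^i}{1-\iota\beta_2^n}\Bigr)^{1/2}\Bigr]^{-1},
\end{gathered}
\end{equation}
and assume $\sup_n\norm{\Theta_n}\le r$ and
\begin{equation}\label{eq:Adambound}
\frac{\gamma L}{\eps}\le\frac{2(1-\beta_1)}{1+\beta_1}.
\end{equation}
Then there exist $\vartheta\in\R^\fd$ and $C,\rho\in(0,\infty)$ such that \eqref{eq:conclusion} holds with $\gamma_j=\gamma$.
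\end{cor}

Condition \eqref{eq:Adambound} is far more restrictive than the condition $\gamma L/\eps<2(1+\beta_1)/(1-\beta_1)$ for the linear stability of a non-degenerate minimum. The gap also occurs for concrete optimizers. A full-matrix version of Adam has circular trajectories just above $\gamma L/\eps=(1-\beta_1)/\beta_1$ (Proposition~\ref{prop:full}). Moreover, for every $\beta_2$ and all $\beta_1$ close to $1$, the method \eqref{eq:Adam} with $\iota=0$ has periodic trajectories on analytic functions with $\gamma L/\eps$ at most an absolute constant times $1-\beta_1$ (Proposition~\ref{prop:cycle}).

\subsection{Literature overview}

\subsubsection*{Sufficient conditions for methods of Adam type}

Apart from \cite{IJ}, the closest results are those of Guo et al.\ \cite{Guo} and Jiang et al.\ \cite{UAdam}. They bound averaged gradient norms for stochastic momentum methods with arbitrary bounded diagonal preconditioners. In our notation, \cite{Guo} requires $Lh\le\frac12\kappa^{-3/2}$, which is smaller than the threshold \eqref{eq:hstar} by a factor of more than $2\sqrt\kappa$.

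Barakat \& Bianchi \cite{BB} restrict the growth of the preconditioner from one step to the next. For Adam this needs $\beta_1<\sqrt{\beta_2}$. For the default parameters their bound permits larger learning rates than \eqref{eq:Adambound}, which has to cover every $\beta_2$. The weight $p$ is that of the quasi-hyperbolic momentum of Ma \& Yarats \cite{MY}. The limiting bound in Corollary~\ref{cor:onesided} has the form $2/(L(1+2\tau))$ known for methods with delay $\tau$ \cite{SHY}, with $\tau=\alpha p/(1-\alpha)$.

\subsubsection*{Stability regions and cycles}

Stability on quadratics for fixed preconditioners, and its role for Adam, are studied in \cite{Gitman,Cohen,DGJR}. For $\cL=\frac L2\norm\cdot^2$, $p_n=1$, and constant parameters, \eqref{eq:UGD} gives
\[
\m_{n+1}=\m_n+\alpha(\m_n-\m_{n-1})-(1-\alpha)\gamma L\A_n\m_n .
\]
This is a heavy-ball recursion with sector-bounded feedback. For this one function, \eqref{eq:hstar} is therefore an instance of the classical circle criterion \cite{Zames}; see \cite{LRP,BS,UPS} for its use on the heavy-ball method. Our contribution is that the same number is exact for the whole class of smooth non-convex KL functions, where both the Hessian and the preconditioner vary. To our knowledge no exact threshold was known for this class.

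Without preconditioning, quadratics are not the worst case for the heavy-ball method \cite{LRP,GTD}; see \cite{PT} for recent progress on that problem. Planar rotating counterexamples, and the construction of an objective function from a prescribed cycle, appear in Goujaud et al.\ \cite{GTD}. Cycles of Adam of period two and, for $\eps=0$, of period four are given in \cite{BW} and \cite{FY}. The cycles in Proposition~\ref{prop:cycle} have long periods and occur for arbitrarily small $\gamma L/\eps$. One of their coordinates uses the mechanism of Reddi et al.\ \cite{RKK}, in which a brief large gradient is followed by many small ones of opposite sign.

\subsection{Structure of this article}

Section~\ref{sec:lyap} constructs Lyapunov functions for the UGD method. Section~\ref{sec:thresholds} derives convergence below the threshold, builds circular trajectories above it, and proves Theorems~\ref{thm:main} and~\ref{thm:weight}. Section~\ref{sec:specific} treats Adam and related optimizers.

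\section{Lyapunov functions for GD optimization methods}\label{sec:lyap}

The goal of this section is the descent estimate in Proposition~\ref{prop:descent}. We first find an exact energy identity for the isotropic quadratic (Lemma~\ref{lem:identity}). We then add a multiple of $\cL-\frac1{2L}\norm{\nabla\cL}^2$, which vanishes for that quadratic. With the right multiple, the sum decreases for every objective function with $L$-Lipschitz gradient (Lemma~\ref{lem:inequality}).

\subsection{Parameters of the UGD method}

\begin{setting}\label{set:UGD}
Let $\kappa\in(1,\infty)$, $\alpha,p\in(0,1]$, $h\in[0,\infty)$, let $(\alpha_n)_{n\in\N}\subseteq(0,1)$, $(p_n)_{n\in\N}\subseteq\R$, $(\gamma_n)_{n\in\N}\subseteq(0,\infty)$ satisfy \eqref{eq:schedule}, and let
\[
\delta_n=1-\alpha_n,\qquad q_n=\alpha_np_n,\qquad \delta=1-\alpha,\qquad q=\alpha p,\qquad \eta=\alpha-q .
\]
For $0<a<b$ write $S=a+b$ and $G=\sqrt{ab}$, let
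\[
K(a,b)=\alpha-\tfrac12\delta\eta S,\qquad \Lambda(a,b)=\tfrac12\delta S+(1-q)\eta G^2,
\]
and, if $K=K(a,b)>0$, let
\[
y(a,b)=G/\sqrt K,\qquad \Xi(a,b)=1-\bigl(q+\tfrac\delta2\bigr)S+2G\sqrt K+(1-q)\eta G^2 .
\]
\end{setting}

We omit the arguments $(a,b)$ when they are clear. The sign of $\Xi$ will decide stability, and $\Lambda\le1$ will ensure that the quadratic is the worst case. Note that
\begin{equation}\label{eq:Kpos}
\Lambda\le1\quad\Longrightarrow\quad K\ge\alpha-\eta=q>0 .
\end{equation}
Note also that $\gamma_n/\delta_n$ is bounded, so that $\sum_n\delta_n=\infty$.

By a \emph{form} $W(g,d)$ we mean a real linear combination of $\norm g^2$, $\spro{g,d}$, and $\norm d^2$, where $g,d\in\R^\fd$. For a form $W$, $t\in\R$, and $g,d,e,v\in\R^\fd$ put
\begin{equation}\label{eq:DE}
\begin{split}
\cD_tW&=t^{-1}\bigl[W(g-te,\,d+t(e-d))-W(g,d)\bigr],\\
\cE_tW&=-\spro{g-\tfrac t2e,v}+\tfrac t4\bigl(\norm v^2-\norm e^2\bigr)+\cD_tW .
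\end{split}
\end{equation}
Both expressions are affine in $t$, and this defines them at $t=0$. In the application $g$ is the gradient, $d$ is the momentum minus the gradient, $-tv$ is the step, and $-te$ is the resulting change of the gradient.

The next lemma is the known two-point inequality for smooth functions; see \cite{THG}. We include its proof because we need a local version.

\begin{lemma}[Two-point inequality]\label{lem:twopoint}
Let $r>0$, let $f\in C^1(\R^\fd,\R)$ have a $1$-Lipschitz gradient on $\{\norm z\le2r\}$, and let $\theta,\theta'\in\R^\fd$ have norm at most $r$. Then $g=\nabla f(\theta)$ and $g'=\nabla f(\theta')$ satisfy
\[
f(\theta')-f(\theta)\le\tfrac12\spro{g+g',\theta'-\theta}+\tfrac14\bigl(\norm{\theta'-\theta}^2-\norm{g'-g}^2\bigr).
\]
\end{lemma}

\begin{proof}
The point $z=\frac12(\theta+\theta')+\frac12(g'-g)$ satisfies $\norm z\le2r$. Taylor estimates at $\theta'$ and at $\theta$ give
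\[
f(\theta')+\spro{g',z-\theta'}-\tfrac12\norm{z-\theta'}^2\le f(z)\le f(\theta)+\spro{g,z-\theta}+\tfrac12\norm{z-\theta}^2 .
\]
Inserting the value of $z$ and using the parallelogram law proves the claim.
\end{proof}

\subsection{An energy identity and its extension to non-convex functions}

\begin{lemma}[Energy identity]\label{lem:identity}
Assume Setting~\ref{set:UGD}, let $0<a<b$ satisfy $K>0$, and let
\[
P(g,d)=P_1\norm{g+d}^2+2P_2\spro{g+d,d}+P_3\norm d^2,
\]
where $P_1=\eta G^2+\frac S2$, $P_2=Ky-\frac S2$, and $P_3=1+\frac{\eta S}2$. Then for all $g,d,e\in\R^\fd$, with $u=g+qd$ and $\zeta=y(g+\alpha d)+d-e$, it holds that
\begin{equation}\label{eq:identity}
\spro{e-au,e-bu}=\cD_\delta P+K\norm\zeta^2+\Xi\norm d^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $w=g+\alpha d$. Then $g+d=w+\delta d$, $u=w-\eta d$, and $\zeta=yw+d-e$. By \eqref{eq:DE},
\begin{gather*}
\cD_\delta\norm{g+d}^2=-2\spro{w,d}-\delta\norm d^2,\qquad
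\cD_\delta\spro{g+d,d}=\spro{w,e}-\spro{w,d}-\norm d^2,\\
\cD_\delta\norm d^2=-(1+\alpha)\norm d^2+2\alpha\spro{d,e}+\delta\norm e^2 .
\end{gather*}
Since $\spro{e-au,e-bu}=\norm e^2-S\spro{u,e}+G^2\norm u^2$, we obtain the following coefficients:
\[
\begin{array}{c|c|c}
&\spro{e-au,e-bu}-K\norm\zeta^2&\cD_\delta P\\\hline
\norm w^2&G^2-Ky^2&0\\
\norm e^2&1-K&\delta P_3\\
\spro{d,e}&\eta S+2K&2\alpha P_3\\
\spro{w,e}&2Ky-S&2P_2\\
\spro{w,d}&-2\eta G^2-2Ky&-2P_1-2P_2\\
\norm d^2&\eta^2G^2-K&-\delta P_1-2P_2-(1+\alpha)P_3
\end{array}
\]
The two entries agree in each of the first five rows. In the last row their difference is
\[
1+2Ky+(\eta+\delta)\eta G^2-\bigl(1-\eta-\tfrac\delta2\bigr)S .
\]
This equals $\Xi$, because $Ky=G\sqrt K$ and $\eta+\delta=1-q$.
\end{proof}

For the function $\frac12\norm\cdot^2$ one has $e=v$. For a general function with $1$-Lipschitz gradient one only has $\norm e\le\norm v$. The following lemma, which is the central step of this work, shows that nothing is lost.

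\begin{lemma}[Energy inequality]\label{lem:inequality}
Assume Setting~\ref{set:UGD} and let $0<a<b$ satisfy $\Lambda\le1$ and $\Xi\ge0$. Then there exist a form $W$ and $c\in(0,\infty)$ such that for all $g,d,e,v\in\R^\fd$ with $\norm e\le\norm v$, and with $u=g+qd$, it holds that
\[
\cE_\delta W\le c\,\bigl[\spro{v-au,v-bu}-\Xi\norm d^2\bigr].
\]
\end{lemma}

\begin{proof}
Let $P$ and $\zeta$ be as in Lemma~\ref{lem:identity}, and let
\[
R=1+\eta y,\qquad T=1+\alpha y,\qquad J=q+\tfrac12\delta R,\qquad c=\frac T{SR},\qquad W=cP-\tfrac12\norm g^2 .
\]
Write $\bar g=g-\frac\delta2e$ and $\Delta=\norm v^2-\norm e^2\ge0$. We have $\cD_\delta(-\frac12\norm g^2)=\spro{\bar g,e}$ and
\[
\spro{e-au,e-bu}=\spro{v-au,v-bu}-\Delta+S\spro{u,v-e}.
\]
Hence \eqref{eq:identity} shows that $Z=SR\,\cE_\delta W-T[\spro{v-au,v-bu}-\Xi\norm d^2]$ satisfies
\[
Z=S\spro{Tu-R\bar g,v-e}-\bigl(T-\tfrac14\delta SR\bigr)\Delta-TK\norm\zeta^2 .
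\]
We must show $Z\le0$. Since $T-R=qy$,
\[
Tu-R\bar g=q\bigl[y(g+\alpha d)+d\bigr]+\tfrac12\delta Re=q\zeta+Je .
\]
Together with $2\spro{e,v-e}=\Delta-\norm{v-e}^2$ this yields
\begin{equation}\label{eq:Z}
Z=-\tfrac12\bigl[2T-S(q+\delta R)\bigr]\Delta-\Bigl[\tfrac12SJ\norm{v-e}^2-Sq\spro{\zeta,v-e}+TK\norm\zeta^2\Bigr].
\end{equation}
The first bracket is non-negative, because
\begin{equation}\label{eq:corner}
2T-S(q+\delta R)=2+2Ky-S(q+\delta)=\Xi+1-\Lambda\ge0 .
\end{equation}
From \eqref{eq:corner} and $\alpha R-\eta T=q$ we get
\[
2TK=2\alpha T-\delta\eta ST\ge S\bigl[\alpha q+\delta(\alpha R-\eta T)\bigr]=Sq .
\]
As $J\ge q$, the second bracket in \eqref{eq:Z} is therefore at least $\frac12Sq\norm{v-e-\zeta}^2\ge0$.
\end{proof}

\subsection{Descent along trajectories of UGD}

We now apply these inequalities along a trajectory. The cases (B) and (C) below need only simpler forms.

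\begin{prop}\label{prop:descent}
Assume Setting~\ref{set:UGD}, let $L,r\in(0,\infty)$, let $x=Lh$, and assume one of the following conditions:
\begin{enumerate}[label=(\Alph*)]
\item $h>0$, $\Lambda(x,\kappa x)<1$, and $\Xi(x,\kappa x)>0$;
\item $h>0$, $\alpha=1$, and $p<4\sqrt\kappa/(1+\sqrt\kappa)^2$;
\item $h=0$.
\end{enumerate}
Let $\cL\in C^1(\R^\fd,\R)$ have an $L$-Lipschitz gradient on $\{\norm\theta\le2r\}$, let $(\Theta,\m,\A)$ solve \eqref{eq:UGD} with $\sup_n\norm{\Theta_n}\le r$, and let $f=\cL/L$, $g_n=\nabla f(\Theta_n)$, $d_n=\m_n/L-g_n$. Then there exist a form $W$ and $c\in(0,\infty)$ such that $V_n=f(\Theta_n)+W(g_n,d_n)$ satisfies for all large $n$ that
\begin{equation}\label{eq:descent}
V_{n-1}-V_n\ge c\,\bigl(\gamma_n\norm{g_{n-1}}^2+\delta_n\norm{d_{n-1}}^2\bigr).
\end{equation}
\end{prop}

\begin{proof}
Let $x_n=L\gamma_n/\delta_n$, so that $x_n\to x$. In step $n$ abbreviate
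\[
g=g_{n-1},\quad d=d_{n-1},\quad e=\frac{g_{n-1}-g_n}{\delta_n},\quad v=\frac{\Theta_{n-1}-\Theta_n}{\delta_n},\quad u=g+qd,\quad N^2=\norm g^2+\norm d^2 .
\]
By \eqref{eq:UGD} and the Lipschitz condition,
\begin{equation}\label{eq:step}
g_n=g-\delta_ne,\qquad d_n=d+\delta_n(e-d),\qquad v=x_n\A_n(g+q_nd),\qquad\norm e\le\norm v .
\end{equation}
Lemma~\ref{lem:twopoint} thus gives, for every form $W$,
\begin{equation}\label{eq:VE}
V_n-V_{n-1}\le\delta_n\,\cE_{\delta_n}W .
\end{equation}
Moreover, \eqref{eq:step} shows as $n\to\infty$ that $\norm v=O(x_nN)$, that $v=x\A_nu+o(N)$, and that $\cE_{\delta_n}W=\cE_\delta W+o(N^2)$. In the cases (A) and (B) we will find $W$ and $c'>0$ with
\begin{equation}\label{eq:target}
\cE_\delta W\le-c'N^2+o(N^2).
\end{equation}
This implies \eqref{eq:descent}, since $\gamma_n/\delta_n$ is bounded.

\emph{Case (A).} By continuity there are $a\in(0,x)$ and $b>\kappa x$ with $\Lambda(a,b)<1$ and $\Xi(a,b)>0$. Take $W$ from Lemma~\ref{lem:inequality} for this pair. The spectral theorem gives
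\[
\spro{x\A_nu-au,\,x\A_nu-bu}\le-(x-a)(b-\kappa x)\norm u^2 .
\]
Hence $\cE_\delta W$ is at most a negative multiple of $\norm u^2+\norm d^2$, plus $o(N^2)$. This proves \eqref{eq:target}.

\emph{Case (B).} Here $\delta=0$ and $q=p$. Let $W=\frac{x(1+\kappa)p^2}{4(2-p)}\norm{g+d}^2$. We have $\cD_0\norm{g+d}^2=-2\spro{g+d,d}$ and
\begin{gather*}
p^2\spro{g+d,d}=\norm u^2-(2-p)\spro{g,u}+(1-p)\norm g^2,\\
\spro{g,\A_nu}\ge\tfrac{\kappa+1}2\spro{g,u}-\tfrac{\kappa-1}2\norm g\norm u .
\end{gather*}
Consequently,
\[
\cE_0W\le-\frac x2\Bigl[\frac{\kappa+1}{2-p}\bigl(\norm u^2+(1-p)\norm g^2\bigr)-(\kappa-1)\norm g\norm u\Bigr]+o(N^2).
\]
The assumption on $p$ says that $\sqrt{1-p}>\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Applying the function $s\mapsto2s/(1+s^2)$, which increases on $[0,1]$, gives $\frac{2\sqrt{1-p}}{2-p}>\frac{\kappa-1}{\kappa+1}$. So the bracket is positive definite in $(\norm g,\norm u)$. As $d=(u-g)/p$, this proves \eqref{eq:target}.

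\emph{Case (C).} Let $W=\norm d^2$. For $t\in[0,1]$ convexity gives $\cD_tW\le\norm e^2-\norm d^2$. Also $\spro{g,v}\ge\frac12x_n(\norm g^2-\kappa^2q_n^2\norm d^2)$. Hence
\[
\cE_{\delta_n}W\le-\tfrac12x_n\norm g^2-\norm d^2+O\bigl(x_n\norm d^2+x_n^2N^2\bigr).
\]
Since $x_n\to0$, this is at most $-\frac14x_n\norm g^2-\frac12\norm d^2$ for large $n$. Now \eqref{eq:VE} and $\delta_nx_n=L\gamma_n$ give \eqref{eq:descent}.
\end{proof}

\section{Stability thresholds for GD optimization methods}\label{sec:thresholds}

In this section we prove convergence under the conditions of Proposition~\ref{prop:descent} and construct circular trajectories when $\Xi$ is negative. Theorem~\ref{thm:general} combines the two results.

\subsection{Strong convergence of UGD for KL functions}

We use the same notion of a KL function as \cite{IJ}.

\begin{definition}[KL functions]\label{def:KL}
A function $\cL\in C^1(\R^\fd,\R)$ is a KL function if for every $\vartheta\in\R^\fd$ there exist $\beta\in(0,1)$ and $C\in(0,\infty)$ such that $|\cL(\theta)-\cL(\vartheta)|^\beta\le C\norm{\nabla\cL(\theta)}$ for all $\theta$ near $\vartheta$.
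\end{definition}

The next proof is the usual {\L}ojasiewicz length argument \cite{AMA}, applied to a Lyapunov function as in \cite{Ochs}.

\begin{prop}\label{prop:conv}
Under the assumptions of Proposition~\ref{prop:descent}, let $\cL$ be a KL function. Then $\sum_n\norm{\Theta_n-\Theta_{n-1}}<\infty$, and there exist $\vartheta\in\R^\fd$ and $C,\rho\in(0,\infty)$ such that \eqref{eq:conclusion} holds for all $n\in\N$.
\end{prop}

\begin{proof}
In this proof $n$ is large, $C$ denotes constants independent of $n$, and $N_n^2=\norm{g_n}^2+\norm{d_n}^2$. Each $\m_n$ is a convex combination of $\m_0$ and of gradients at the iterates. So $(N_n)$ and $(V_n)$ are bounded. By \eqref{eq:descent}, \eqref{eq:step}, and $\gamma_n\le C\delta_n$,
\begin{equation}\label{eq:two}
\begin{gathered}
\gamma_nN_{n-1}^2+\delta_n\norm{d_{n-1}}^2\le C(V_{n-1}-V_n),\\
\norm{g_n-g_{n-1}}\le\norm{\Theta_n-\Theta_{n-1}}\le C\gamma_nN_{n-1}.
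\end{gathered}
\end{equation}
Thus $\sum_n\gamma_nN_{n-1}^2<\infty=\sum_n\gamma_n$. Hence there are $\vartheta\in\R^\fd$ and a subsequence with $N_{n_k}\to0$ and $\Theta_{n_k}\to\vartheta$. It follows that $\nabla f(\vartheta)=0$ and that $E_n=V_n-f(\vartheta)$ decreases to $0$.

Since $d_n-d_{n-1}=-\delta_nd_{n-1}-(g_n-g_{n-1})$, \eqref{eq:two} gives
\[
N_{n-1}^2-N_n^2\le2\delta_n\norm{d_{n-1}}^2+4N_{n-1}\norm{g_n-g_{n-1}}\le C(E_{n-1}-E_n).
\]
Summing from $n+1$ to $n_k$ and letting $k\to\infty$ yields $N_n^2\le CE_n$. Therefore
\begin{equation}\label{eq:values}
|f(\Theta_n)-f(\vartheta)|\le E_n+|W(g_n,d_n)|\le CE_n .
\end{equation}

Let $U$ be an open ball around $\vartheta$ on which the KL inequality holds. After shrinking $U$ we may take its exponent $\beta$ in $[\frac12,1)$. If $\Theta_{n-1}\in U$, then
\begin{equation}\label{eq:KLE}
E_{n-1}^\beta\le C\norm{g_{n-1}}+CN_{n-1}^{2\beta}\le CN_{n-1}.
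\end{equation}
If in addition $E_{n-1}>0$, then \eqref{eq:two} gives $\gamma_nN_{n-1}\le CE_{n-1}^{-\beta}(E_{n-1}-E_n)$, and concavity shows that
\begin{equation}\label{eq:length}
\norm{\Theta_n-\Theta_{n-1}}\le C\bigl(E_{n-1}^{1-\beta}-E_n^{1-\beta}\bigr).
\end{equation}
If $E_{n-1}=0$, then $N_{n-1}=0$, so \eqref{eq:length} holds as well.

Choose $k$ so large that $\norm{\Theta_{n_k}-\vartheta}+CE_{n_k}^{1-\beta}$ is smaller than the radius of $U$. By \eqref{eq:length} and induction, $\Theta_n\in U$ for all $n\ge n_k$. So the trajectory has finite length, converges to $\vartheta$, and satisfies $\norm{\Theta_n-\vartheta}\le CE_n^{1-\beta}$.

Finally, \eqref{eq:two} and \eqref{eq:KLE} give $\gamma_nE_{n-1}E_n\le\gamma_nE_{n-1}^{2\beta}\le C(E_{n-1}-E_n)$. Thus $E_n^{-1}-E_{n-1}^{-1}\ge\gamma_n/C$ as long as $E_n>0$, and so $E_n\le C[\sum_{j\le n}\gamma_j]^{-1}$. With \eqref{eq:values} this proves \eqref{eq:conclusion} for $\rho=1/(1-\beta)$ and large $n$. Enlarging $C$ covers the remaining $n$.
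\end{proof}

\subsection{Circular trajectories of UGD}

The counterexamples are rotations along which the first two terms on the right-hand side of \eqref{eq:identity} vanish.

\begin{prop}\label{prop:circle}
Assume Setting~\ref{set:UGD} with $h>0$, let $\lambda\in(0,\infty)$, and let $(a,b)=(\lambda h,\kappa\lambda h)$ satisfy $K>0$ and $\delta^2y<4$. Assume that $\Xi<0$, or that $\Xi=0$ and $(\alpha_n)$, $(p_n)$, $(\gamma_n)$ are constant. Then \eqref{eq:UGD} has a solution for $\cL(\theta)=\frac\lambda2\norm\theta^2$ on $\R^2$ such that $\Theta$ eventually stays on the unit circle and winds around it infinitely often.
\end{prop}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. For $t\ge0$ with $t^2y<4$ let $\xi(t)=\frac12ty+\mathrm i\,(y-\frac14t^2y^2)^{1/2}$. Then
\begin{equation}\label{eq:xi}
|\xi(t)|^2=y,\qquad|1-t\xi(t)|=1,\qquad\xi(t)^2+y(1-t\xi(t))=0 .
\end{equation}
Write $\xi=\xi(\delta)$ and $s=\xi/(1-\xi)$. For large $n$ write $\xi_n=\xi(\delta_n)$, so that $\xi_n\to\xi$.

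\emph{Step 1: The limiting rotation.} Apply Lemma~\ref{lem:identity} with $(g,d,e)=(1,s,\xi)$. By \eqref{eq:xi},
\[
\zeta=\frac{y(1-\delta\xi)+\xi^2}{1-\xi}=0 .
\]
Furthermore, $(g-te,d+t(e-d))=(1-t\xi)(g,d)$ for all $t$. Hence $\cD_\delta P=(\delta|\xi|^2-2\operatorname{Re}\xi)P=0$. With $u=1+qs$, identity \eqref{eq:identity} becomes
\begin{equation}\label{eq:disc}
\spro{\xi-au,\xi-bu}=\Xi\,|s|^2 .
\end{equation}

\emph{Step 2: The trajectory.} Fix a large $n_0$ and let $\Theta_{n_0}=1$, $\m_{n_0}=\lambda(1+s)$. For $n>n_0$ let
\[
\Theta_n=(1-\delta_n\xi_n)\Theta_{n-1},\qquad\m_n=\alpha_n\m_{n-1}+\delta_n\lambda\Theta_{n-1}.
\]
By \eqref{eq:xi}, each step is a clockwise rotation by an angle in $[\delta_n\sqrt y,\pi)$. These angles have an infinite sum. Define $s_n$ by $\m_n=\lambda(1+s_n)\Theta_n$. Then $(1-\delta_n\xi_n)s_n=(1-\delta_n)s_{n-1}+\delta_n\xi_n$. As $s=(1+s)\xi$, it follows that
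\[
|s_n-s|\le(1-\delta_n)|s_{n-1}-s|+\delta_n|1+s|\,|\xi_n-\xi| .
\]
Since $\sum_n\delta_n=\infty$, we get $s_n\to s$. For constant sequences, $s_n=s$ for all $n\ge n_0$.

\emph{Step 3: The preconditioners.} The second equation in \eqref{eq:UGD} requires $\A_nU_n=v_n$, where
\[
U_n=\frac{\lambda\gamma_n}{\delta_n}(1+q_ns_{n-1})\Theta_{n-1},\qquad v_n=\xi_n\Theta_{n-1}\ne0 .
\]
By \eqref{eq:disc}, $\spro{v_n-U_n,v_n-\kappa U_n}\to\Xi|s|^2$, with equality for all $n>n_0$ if the sequences are constant. So there is $n_1\ge n_0$ such that this inner product is non-positive for $n>n_1$. Equivalently, $w_n=v_n-\frac{\kappa+1}2U_n$ satisfies $|w_n|\le\frac{\kappa-1}2|U_n|$. In particular, $U_n\neq0$. The real linear map
\[
\A_nz=\tfrac{\kappa+1}2\,z+\bigl(w_n/\overline{U_n}\bigr)\,\bar z
\]
is symmetric, has the eigenvalues $\frac{\kappa+1}2\pm|w_n|/|U_n|\in[1,\kappa]$, and maps $U_n$ to $v_n$.

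\emph{Step 4: The initial steps.} For $n\le n_1$ let $\A_n$ be multiplication by some $t_n\in[1,\kappa]$ with $\lambda\gamma_nt_n(1-p_n)\ne1$. The complex linear map $(\Theta_{n-1},\m_{n-1})\mapsto(\Theta_n,\m_n)$ in \eqref{eq:UGD} then has the determinant $\alpha_n(1-\lambda\gamma_nt_n(1-p_n))\ne0$. We redefine $(\Theta_n,\m_n)$ for $n<n_1$ by solving backwards from $(\Theta_{n_1},\m_{n_1})$. This gives a solution of \eqref{eq:UGD} for all $n\in\N$.
\end{proof}

\subsection{The exact threshold}

\begin{theorem}\label{thm:general}
Assume Setting~\ref{set:UGD} and let $L,x_*\in(0,\infty)$ satisfy
\[
\Lambda(x_*,\kappa x_*)\le1,\qquad(1-q)\eta\kappa x_*^2<1,\qquad\Xi(x_*,\kappa x_*)=0 .
\]
Then items \ref{it:conv} and \ref{it:div} of Theorem~\ref{thm:main} hold with $h_*=x_*/L$.
\end{theorem}

\begin{proof}
We regard $S,K,\Lambda,y,\Xi$ as functions of $x$ through $(a,b)=(x,\kappa x)$. By \eqref{eq:Kpos} there is $x'>x_*$ such that $K>0$ and $(1-q)\eta\kappa x^2<1$ on $(0,x')$. On this interval
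\[
\frac{\Xi(x)}x=\frac1x+(1-q)\eta\kappa x+2\sqrt{\kappa K(x)}-\bigl(q+\tfrac\delta2\bigr)(1+\kappa)
\]
is strictly decreasing. So $\Xi>0$ on $(0,x_*)$ and $\Xi<0$ on $(x_*,x')$.

For $x\in(0,x_*)$ we also have $\Lambda(x)\le x/x_*<1$. If $h<h_*$, then condition (A) or (C) of Proposition~\ref{prop:descent} holds, and Proposition~\ref{prop:conv} proves item~\ref{it:conv}.

At $x_*$, the relations $\Xi=0$, $\frac12\delta S\le1$, and $K\ge q$ give
\[
2Ky\le\bigl(q+\tfrac\delta2\bigr)S-1\le qS\le KS .
\]
Hence $\delta^2y\le\frac12\delta S\le1$ at $x_*$, and $\delta^2y<4$ near $x_*$. If $h>h_*$, apply Proposition~\ref{prop:circle} with $\lambda=x/h$, where $x\in(x_*,Lh)$ is close to $x_*$. If $h=h_*$ and the sequences are constant, apply it with $\lambda=L$. This proves item~\ref{it:div}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $p=1$ we have $\eta=0$ and $q=K=\alpha$. Thus
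\[
\Xi(x,\kappa x)=1-\tfrac x2\bigl[(1+\alpha)(1+\kappa)-4\sqrt{\alpha\kappa}\,\bigr].
\]
The bracket is positive since $\kappa>1$, and $\Xi$ vanishes at $x_*=Lh_*$. The condition $\Lambda(x_*,\kappa x_*)\le1$ reads $(1-\alpha)(1+\kappa)\le(1+\alpha)(1+\kappa)-4\sqrt{\alpha\kappa}$. This is equivalent to $4\kappa\le\alpha(1+\kappa)^2$, so Theorem~\ref{thm:general} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weight}]
Item (a) is Proposition~\ref{prop:conv} in the cases (B) and (C). For item (b) note that $\delta=0$, $q=p$, $\eta=1-p$, and $K=1$. Thus
\[
\Xi(x,\kappa x)=1-Hx+(1-p)^2\kappa x^2,\qquad\Lambda(x,\kappa x)=(1-p)^2\kappa x^2 .
\]
The assumption $p>p_*$ is equivalent to $H>2(1-p)\sqrt\kappa$. So $x_*=Lh_*$ is a positive zero of $\Xi$, and $(1-p)\sqrt\kappa\,x_*\le2(1-p)\sqrt\kappa/H<1$. Theorem~\ref{thm:general} applies again.
\end{proof}

\section{Stability thresholds for specific GD optimization methods}\label{sec:specific}

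In this section we first find the threshold when only an upper bound for the preconditioners is prescribed. We then show how close two concrete optimizers come to it.

\subsection{Adam and its variants}

\begin{cor}\label{cor:onesided}
Let $\alpha\in(0,1)$, $p\in(0,1]$, $L\in(0,\infty)$, let $(p_n)_{n\in\N}\subseteq\R$ converge to $p$, let
\[
b_*=\frac{2(1-\alpha)}{L(1-\alpha+2\alpha p)},
\]
and consider the first two lines of \eqref{eq:UGD} with $\alpha_n=\alpha$ and with $\gamma_n\A_n$ replaced by symmetric matrices $\B_n$ whose eigenvalues have a positive lower bound. Then the following hold.
\begin{enumerate}[label=(\roman*)]
\item Let $r>0$, let $\cL$ be a KL function with $L$-Lipschitz gradient on $\{\norm\theta\le2r\}$, and assume $\sup_n\norm{\Theta_n}\le r$ and, in operator norm, $\limsup_n\norm{\B_n}\le b_*$. Then there exist $\vartheta,C,\rho$ such that \eqref{eq:conclusion} holds with $\gamma_j=1$.
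\item For every $\bar b>b_*$ there is a solution for $\cL(\theta)=\frac L2\norm\theta^2$ on $\R^2$ with $\sup_n\norm{\B_n}\le\bar b$ that is bounded and does not converge.
\end{enumerate}
\end{cor}

\begin{proof}
Use the notation of Setting~\ref{set:UGD} and let $\ell=Lb_*/\delta=(q+\frac\delta2)^{-1}$. Then $\delta\ell<2$.

For item (i), let $a>0$ be small and $b=\ell+a$. For large $n$ the spectrum of $L\B_n/\delta$ lies in $[a,b]$. If $a$ is small enough, then $\Lambda(a,b)<1$, and \eqref{eq:Kpos} gives $\Xi(a,b)\ge2\sqrt{a\ell q}-2a/\ell>0$. After discarding finitely many steps, Proposition~\ref{prop:conv} applies in case (A) with $\kappa=b/a$, $\gamma_n=a\delta/L$, and $\A_n=\B_n/\gamma_n$.

For item (ii), choose $b\in(\ell,L\bar b/\delta]$ with $\delta b<2$. As $a\downarrow0$ we have $\Lambda(a,b)\to\delta b/2<1$, $y(a,b)\to0$, and $\Xi(a,b)\to1-b/\ell<0$. For small $a$, apply Proposition~\ref{prop:circle} with $\lambda=L$, $\kappa=b/a$, and $\gamma_n=a\delta/L$, and put $\B_n=\gamma_n\A_n$.
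\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Adam}]
By \eqref{eq:Adam}, $\Theta_n=\Theta_{n-1}-\B_n\m_n$ with diagonal matrices $\B_n$ that satisfy $\limsup_n\norm{\B_n}\le\gamma/\eps$. The gradients along the trajectory are bounded, and hence so is $M$. Thus the diagonal entries of $\B_n$ have a positive lower bound. Corollary~\ref{cor:onesided}(i) applies with $\alpha=\beta_1$ and $p_n=1$.
\end{proof}

The same argument applies to the preconditioners listed in \cite[Section~4]{IJ} for Adamax, AdaBelief, AMSGrad, and Yogi, and gives the same condition. For Nadam and Nadamax one has $p_n\to\beta_1$, and the condition becomes $\gamma L/\eps\le2(1-\beta_1)/(1-\beta_1+2\beta_1^2)$.

\subsection{Full-matrix Adam}

The next method is the full-matrix version of Adam with $\beta_2=0$ and no bias correction. For $\alpha=0.9$, Corollary~\ref{cor:onesided} guarantees convergence of its bounded trajectories for $\gamma L/\eps\le2/19$. Circular trajectories appear just above $2/18$.

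\begin{prop}\label{prop:full}
Let $\alpha\in(0,1)$ and $\gamma,\eps,L\in(0,\infty)$ satisfy $\frac{1-\alpha}\alpha<\frac{\gamma L}\eps<\frac{(1+\alpha)^2}{\alpha(1-\alpha)}$, and let $\cL(\theta)=\frac L2\norm\theta^2$ on $\R^2$. Then the recursion
\[
\m_n=\alpha\m_{n-1}+(1-\alpha)g_{n-1},\qquad
\Theta_n=\Theta_{n-1}-\gamma\bigl[\eps I+(g_{n-1}g_{n-1}^\top)^{1/2}\bigr]^{-1}\m_n,
\]
where $g_n=\nabla\cL(\Theta_n)$, has a non-convergent solution on a circle around the origin.
\end{prop}

\begin{proof}
Choose $\varphi\in(0,\pi)$ and $r>0$ such that $z=e^{\mathrm i\varphi}$ satisfies
\[
|1-\alpha z|^2=\alpha(1-\alpha)\frac{\gamma L}\eps,\qquad\frac\eps{\eps+Lr}=\frac{\alpha(1-\cos\varphi)}{1-\alpha\cos\varphi}.
\]
Let $\Theta_n=rz^n$ and
\[
\m_n=\frac{L(1-\alpha)}{1-\alpha\bar z}\,\Theta_{n-1}=\frac\eps{\alpha\gamma}\bigl(1-\alpha\cos\varphi-\mathrm i\alpha\sin\varphi\bigr)\Theta_{n-1}.
\]
The first expression shows that the momentum recursion holds. The preconditioner, including the factor $\gamma$, multiplies the component along $\Theta_{n-1}$ by $\gamma/(\eps+Lr)$ and the orthogonal component by $\gamma/\eps$. By the second expression it maps $\m_n$ to $(1-z)\Theta_{n-1}=\Theta_{n-1}-\Theta_n$.
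\end{proof}

\subsection{Periodic trajectories of Adam}

The matrices in Proposition~\ref{prop:circle} are not diagonal, so that result does not apply to \eqref{eq:Adam}. We now show that the order of \eqref{eq:Adambound} is nevertheless optimal.

We use the following form of Whitney's extension theorem; see \cite{LeGruyer}. There is an absolute constant $C_0$ with this property: if $E\subseteq\R^3$ is finite, and $F\colon E\to\R$, $g\colon E\to\R^3$, $\mu>0$ satisfy for all $z,z'\in E$ that
\begin{equation}\label{eq:Whitney}
|F(z')-F(z)-\spro{g(z),z'-z}|\le\mu\norm{z'-z}^2,\qquad\norm{g(z')-g(z)}\le\mu\norm{z'-z},
\end{equation}
then there is $f\in C^1(\R^3,\R)$ with $C_0\mu$-Lipschitz gradient such that $f=F$ and $\nabla f=g$ on $E$.

\begin{prop}\label{prop:cycle}
There exists $C\in(0,\infty)$ with the following property. For all $\gamma,\eps\in(0,\infty)$, $\beta_1\in(0,1)$, $\beta_2\in[0,1)$ with $C(1-\beta_1)\le1-\beta_2$ there is an analytic function $\cL\colon\R^3\to\R$ whose gradient is $L$-Lipschitz with
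\[
\gamma L/\eps\le C(1-\beta_1)
\]
and for which \eqref{eq:Adam} with $\iota=0$ has a periodic solution with non-constant $\Theta$.
\end{prop}

\begin{proof}
Multiplying $\cL$ and $\m$ by $\eps$, and $M$ by $\eps^2$, reduces the claim to $\eps=1$. Let $\delta=1-\beta_1$, $N=\lceil1/\delta\rceil$, and $\omega=\delta/(1-\beta_2)\ge\delta$. All implied constants below are absolute, and we assume that $\omega$ is below a sufficiently small absolute constant.

\emph{Step 1: A family of closed trajectories.} Let $r=1/100$. Fix $\phi\in C^\infty(\R,[-1,1])$ with $\phi(t+1)=-\phi(t)$ for all $t$ and $\phi(t)=1-t$ on $[r,1-r]$. For a parameter $s\in[0,1]$ let
\[
\psi(t)=(r\cos\pi t,\;r\sin\pi t,\;s\phi(t)),\qquad\chi=\psi+\psi' .
\]
For $n\in\mathbb Z$ and $i\in\{1,2,3\}$ define
\begin{gather*}
\m_n=\psi(n/N),\qquad g_n=\m_n+\frac{\m_{n+1}-\m_n}\delta,\qquad M_n^i=(1-\beta_2)\sum_{j\ge0}\beta_2^j|g^i_{n-1-j}|^2,\\
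v_n^i=\frac{\m^i_n}{1+\sqrt{M^i_n}},\qquad\Theta_0=0,\qquad\Theta_n=\Theta_{n-1}-\gamma v_n .
\end{gather*}
Since $v_{n+N}=-v_n$, all these sequences have period $2N$. They solve \eqref{eq:Adam} for any $\cL$ with $\nabla\cL(\Theta_n)=g_n$ for all $n$. It remains to construct such a function.

Taylor's formula and $1\le N\delta\le1+\delta$ give $g_n=\chi(n/N)+O(\delta)$. Hence $g_n-g_{n-1}=O(\delta)$. Minkowski's inequality for the weights $(1-\beta_2)\beta_2^j$, whose second moment is at most $2(1-\beta_2)^{-2}$, then gives
\begin{equation}\label{eq:M}
\sqrt{M_n^i}=|g^i_{n-1}|+O(\omega)=|\chi^i(n/N)|+O(\omega).
\end{equation}

\emph{Step 2: Closing up the function values.} By \eqref{eq:M}, uniformly in $s$,
\[
D_N(s):=\frac1{2N}\sum_{n=1}^N\spro{g_{n-1}+g_n,v_n}=D(s)+O(\omega),\qquad
D(s):=\sum_{i=1}^3\int_0^1\frac{\chi^i\psi^i}{1+|\chi^i|}\,\mathrm dt .
\]
For $i=1,2$ we have $\sum_i\chi^i\psi^i=r^2$ and $\sum_i|\chi^i|^2|\psi^i|\le(1+\pi^2)r^3<r^2$. So the first two coordinates contribute a number in $(0,2r^2)$ to $D(s)$. The third coordinate contributes $0$ if $s=0$. If $s=1$, then $\chi^3(t)=-t$ on $[r,1-r]$, and it contributes at most
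\[
2r-\tfrac12\int_r^{1-r}t(1-t)\,\mathrm dt<-0.06 .
\]
Thus $D(0)>0>D(1)$. As $D_N$ is continuous and $\omega$ is small, we can fix $s$ with $D_N(s)=0$. Let $F_0=0$ and
\[
F_n-F_{n-1}=\tfrac12\spro{g_{n-1}+g_n,\Theta_n-\Theta_{n-1}}\qquad(n\in\mathbb Z).
\]
These increments have period $N$ and sum to zero over a period, so $(F_n)$ has period $N$.

\emph{Step 3: Extension.} We have $|\chi^1|,|\chi^2|\le4r$. So \eqref{eq:M} gives $|v_n^1+\mathrm iv_n^2-re^{\mathrm i\pi n/N}|\le r/10$. For $1\le k\le N$ it follows that
\[
\norm{\Theta_{n+k}-\Theta_n}\ge\gamma r\Bigl[\frac{\sin(\pi k/(2N))}{\sin(\pi/(2N))}-\frac k{10}\Bigr]\ge\gamma rk\Bigl[\frac2\pi-\frac1{10}\Bigr]\ge\frac{\gamma rk}2 .
\]
In particular, the points $\Theta_1,\dots,\Theta_{2N}$ are distinct. For $|k|\le N$, the bounds $g_n-g_{n-1}=O(\delta)$ and $v_n=O(1)$ yield
\[
g_{n+k}-g_n=O(\delta|k|),\qquad F_{n+k}-F_n-\spro{g_n,\Theta_{n+k}-\Theta_n}=O(\gamma\delta k^2).
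\]
Hence \eqref{eq:Whitney} holds on $E=\{\Theta_1,\dots,\Theta_{2N}\}$ with $\mu=O(\delta/\gamma)$. We obtain $f$ with $\nabla f(\Theta_n)=g_n$ whose gradient is $C_1\delta/\gamma$-Lipschitz, for an absolute constant $C_1$.

\emph{Step 4: Analyticity.} Let $f_t$ be the convolution of $f$ with the centered Gaussian density with covariance $tI$. Since $f$ grows at most quadratically, $f_t$ is analytic. Its gradient is $C_1\delta/\gamma$-Lipschitz and tends uniformly to $\nabla f$ as $t\downarrow0$.

By Hermite interpolation there are functions $\varphi_{n,i}$, each a polynomial times $e^{-\norm\theta^2}$, whose gradient is the $i$-th unit vector at $\Theta_n$ and vanishes on the rest of $E$. They have bounded Hessians and do not depend on $t$. The analytic function
\[
\cL=f_t+\sum_{n=1}^{2N}\sum_{i=1}^3\bigl(g_n^i-\partial_if_t(\Theta_n)\bigr)\varphi_{n,i}
\]
satisfies $\nabla\cL(\Theta_n)=g_n$ for all $n$. For small $t$ its gradient is $2C_1\delta/\gamma$-Lipschitz, as required.
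\end{proof}

\end{document}
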